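# A Sharp Limit for Stable Cost Selection in Minimax Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax optimal transport (OT) gives a way to measure the stability of a ground cost: one asks how much the transport value can grow under a Mahalanobis perturbation of bounded Schatten $p$-norm. Dhouib et al. (2020) used this criterion on finite lists of costs and raised the problem of optimizing it over a continuous set. We determine the approximability of this problem for the set of all feature weightings of $\mathbb R^d$. The Euclidean cost is always within a factor $d^{1/p}$ of the optimum. For every fixed $d\ge2$ and $p<\infty$, we prove that the factor $d^{1/p}-\varepsilon$ is NP-hard to achieve when the masses, the coordinates and a small perturbation radius are given in binary. When $d$ is part of the input, the factor $d^{1/p-\varepsilon}$ is NP-hard even with polynomially bounded numbers and an inverse polynomial radius. We also construct weighted $n$-point measures in the plane with $2^{\Omega(n)}$ different optimal plans as one feature weight varies, or as the Schatten exponent of minimax OT varies. For the feature weight, the order of the exponent is optimal.

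## 1. Introduction

Any comparison of distributions by optimal transport starts with the choice of a ground cost. In applications this choice often amounts to deciding how much each feature should count, and there may be no labels to guide it. It is then natural to prefer a cost whose transport value changes little under small misspecifications.

Dhouib et al. (2020) made this preference precise through a minimax OT problem. They defined the stability of a cost matrix, showed how to evaluate it by convex optimization, and used it to rank finitely many candidates. Their paper ends by suggesting a search for the most stable cost in a continuous set. It also proposes to move between classical OT and the subspace robust distance of Paty & Cuturi (2019) by varying a Schatten exponent.

In this paper, we show how far these two proposals can be taken. First, we find the exact approximation threshold of the most stable feature weighting in every fixed dimension $d\ge 2$, for inputs written in binary and $p<\infty$. The threshold is $d^{1/p}$, the constant with which Dhouib et al. compare minimax OT to the Wasserstein distance. Unless P = NP, no polynomial algorithm has a better worst-case ratio than the rule that ignores the data and returns equal weights. This holds already in the plane, where there is a single number to choose.

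Second, we show that in growing dimension almost the same bound holds for empirical measures, with repeated points allowed, and polynomially bounded numbers. Finally, we show that for weighted planar measures both a segment of Mahalanobis costs and the Schatten interpolation can pass through exponentially many optimal plans. The common tool is an exact simulation of planar flow networks by quadratic transport.

Section 2 recalls the definitions and the closest earlier work. Section 3 states the results, and Section 4 illustrates the constructions on two small examples. Wherever the main text gives only a proof idea, the full proof is in the supplementary material at the end.

## 2. Preliminary Knowledge

**Optimal transport** Let $\mu,\nu$ be finitely supported measures of equal mass on $\mathbb R^d$. We call their atoms *sources* $x_i$ and *sinks* $y_j$, and write $\Pi$ for the polytope of transport plans. For a cost matrix $C$, let $W_C=\min_{P\in\Pi}\langle P,C\rangle$. For a positive semi-definite (PSD) matrix $M$, put $\|z\|_M^2=z^TMz$ and $C^M_{ij}=\|x_i-y_j\|_M^2$. We abbreviate $W_{C^M}$ to $W_M$, so that $W_I=W_2^2$. The displacement matrix
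$$V_P=\sum_{i,j}P_{ij}(x_i-y_j)(x_i-y_j)^T$$
satisfies $\langle P,C^M\rangle=\langle V_P,M\rangle$.

We use integer masses in our constructions. Passing to probability measures divides all objective values by the same number.

**Minimax OT and stability** Let $1/p+1/q=1$, and let $\|\cdot\|_p$ be the Schatten norm. Let $\mathcal C$ be the set of costs $C^M$ with $M$ PSD and $\|M\|_p\le1$. Dhouib et al. (2020, Proposition 1 and Corollary 2) show that
$$W_{\mathcal C}:=\min_{P\in\Pi}\max_{C\in\mathcal C}\langle P,C\rangle=\min_{P\in\Pi}\|V_P\|_q,\qquad d^{-1/p}W_2^2\le W_{\mathcal C}\le W_2^2. \tag{1}$$
Their Definition 1 assigns to a cost $C$ and a radius $r>0$ the stability
$$\mathcal{WS}_{C,r}=\min_{P\in\Pi}\big(\langle P,C\rangle+r\|V_P\|_q\big)-W_C. \tag{2}$$
The first term is the minimax value over $C+r\mathcal C$. Smaller values mean a more stable cost.

**Other related work** Exponential examples for parametric minimum-cost flow go back to Zadeh (1973) and Carstensen (1983). Disser & Skutella (2018) proved that it is NP-hard to decide whether a parametric flow ever uses a given arc. Our folding chain is a variant of their counting gadget, and the idea of encoding PARTITION by two slightly different counters is theirs. Sugishita & Carvalho (2025) proved hardness of bilevel linear programming with one upper-level variable. Gajjar & Radhakrishnan (2019) obtained $n^{\Omega(\log n)}$ breakpoints for parametric shortest paths in planar graphs.

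In all these works, the coefficients can be chosen freely. Here every source can reach every sink, and all costs come from one quadratic form, possibly in two variables. To our knowledge, no hardness result was known for stable cost selection. Nor do we know of an earlier superpolynomial lower bound on the number of optimal plans along a segment of Mahalanobis costs in fixed dimension.

We also use the classical reduction of capacitated flows to transportation (Wagner, 1959), which we realize geometrically. Ground metric learning (Cuturi & Avis, 2014) is more distantly related, since its objective is supervised.

## 3. Stable Costs from a Continuous Set

### 3.1. Problem formulation

Let $\Delta_d$ be the set of diagonal PSD matrices of trace one. We identify $D\in\Delta_d$ with its vector of feature weights $(D_1,\dots,D_d)$. Given rational data $(\mu,\nu,r)$, the most stable weighting problem is
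$$\min_{D\in\Delta_d}\mathcal{WS}_{C^D,r}. \tag{3}$$
To approximate (3) within a factor $\gamma$ may mean to estimate its value within that factor, or to return a rational $D$ whose objective is at most $\gamma$ times the optimum. Our results hold in both senses. We write
$$\sigma_r(M)=\mathcal{WS}_{C^M,r}/r .$$

### 3.2. What can be achieved

**Proposition 1.** *Let $r,\lambda>0$.*

1. *Every cost matrix satisfies $\mathcal{WS}_{C,r}\ge rW_{\mathcal C}$.*
2. *If $P$ is optimal for $C^M$, then $\sigma_r(M)\le\|V_P\|_q$.*
3. *We have $\sigma_r(\lambda I)\le W_2^2\le d^{1/p}W_{\mathcal C}$. Hence $D=I/d$ approximates (3) within $d^{1/p}$.*
4. *If $(P^*,M^*)$ is a saddle point of (1), then $\sigma_r(\lambda M^*)=W_{\mathcal C}$.*

*Proof.* Point 1 follows from $\langle P,C\rangle\ge W_C$ and $\|V_P\|_q\ge W_{\mathcal C}$. For point 2, insert $P$ into (2). Point 3 follows from point 2, the inequality $\|V_P\|_q\le\operatorname{Tr}V_P$, and (1). For point 4, the plan $P^*$ is optimal for $M^*$ and $\|V_{P^*}\|_q=W_{\mathcal C}$. □

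So, over the set of all Mahalanobis costs, the worst-case cost of minimax OT is also the most stable one, and convex optimization finds it. The situation changes when we keep only the diagonal matrices.

### 3.3. Matching lower bounds

Call a list $c=(c_1,\dots,c_{K-1})$ of positive integers *steep* if $c_i\ge\sum_{j>i}c_j$ for all $i$. Let $S(c)=\{\sum_i\pm c_i\}$ be the set of its signed sums. A *test* of depth $K$ is a function
$$g(D)=\operatorname{dist}\big(u(D),S(c)\big)+\operatorname{dist}\big(u(D),S(c')\big),$$
where $c,c'$ are steep lists of length $K-1$ and $u$ is a linear form with integer coefficients. The *size* of the test is $\|u\|_\infty+\sum_i(c_i+c'_i)$.

**Proposition 2.** *Let $d\ge2$ and $m\ge2d$ be integers, and let $g_1,\dots,g_N$ be tests of depth $K$ and size at most $U$. In time polynomial in $d,m,N,K,\log U$, one can compute measures $\mu,\nu$ on $\mathbb Z^d$ with integer masses, and numbers $F,r_0>0$, such that the following holds for all $q\in[1,\infty]$ and $D\in\Delta_d$.*

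1. *If $\min_jD_j\ge1/(2d)$ and $g_l(D)=0$ for all $l$, then $\sigma_r(D)\le(1+\frac1m)NFd^{1/q}$ for all $r>0$.*
2. *If $g_l(D)\ge2$ for some $l$, then $\sigma_r(D)\ge(1-\frac1m)Fd$ for all $0<r\le r_0$.*

*The coordinates, the masses and $1/r_0$ are bounded by a polynomial in $d,m,N,2^K,U$.*

*Proof idea.* A planar flow network computes $g_l(D)$ as a difference of two dual variables. We realize it as a small cluster of points at one corner of a large rhombus, whose sides are parallel to $\mathbf 1=(1,\dots,1)$ and to a sign vector $s$. These sides have equal length under every $D$, so the cluster decides which direction carries the mass. We repeat this for the rows $s$ of a Hadamard matrix. A passed test then gives an isotropic displacement matrix, while a failed test gives a rank-one matrix of nearly the same trace. □

**Theorem 1 (Fixed dimension).** *Fix $d\ge2$, $p\in[1,\infty)$ and $\varepsilon>0$. With masses, coordinates and radius given in binary, it is NP-hard to approximate (3) within $d^{1/p}-\varepsilon$.*

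*Proof.* We reduce from PARTITION (Garey & Johnson, 1979), which asks whether positive integers $w_1,\dots,w_k$ have a vanishing signed sum. Put $G=2\sum_iw_i$ and take the single test given by
$$c'_i=2^{k-i}G,\qquad c_i=c'_i+2w_i,\qquad u(D)=2^kGd\,(D_1-D_2).$$
Both lists are steep, and distinct signed sums of $c'$ differ by at least $2G$. A signed sum of $c$ differs from the corresponding sum of $c'$ by $2\sum_i\pm w_i$. It therefore differs from every other sum of $c'$ by at least $G\ge2$.

If there is no partition, then $S(c)$ and $S(c')$ are at distance at least $2$, so $g\ge2$ on $\Delta_d$. If there is one, the two sets share a point $y$ with $|y|\le2^kG$. Set $D_{1,2}=1/d\pm y/(2^{k+1}Gd)$ and $D_j=1/d$ for $j>2$. Then $g(D)=0$ and $\min_jD_j\ge1/(2d)$.

Apply Proposition 2 with $r=r_0$. Its two bounds have ratio $d^{1/p}\frac{m-1}{m+1}$, which exceeds $d^{1/p}-\varepsilon$ for a large constant $m$. An approximate value thus decides PARTITION. So does an approximate minimizer $D$, since it satisfies $g(D)<2$ exactly when a partition exists. This condition can be checked in polynomial time by the recursion in Lemma 3 below. □

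**Theorem 2 (Polynomially bounded data).** *Fix $p\in[1,\infty)$ and $\varepsilon>0$, and let $d$ be part of the input. It is NP-hard to approximate (3) within $d^{1/p-\varepsilon}$. This holds when $\mu,\nu$ are uniform on two lists of $n$ integer points, with repetitions allowed, and $n$, $1/r$ and all coordinates are bounded by a polynomial in $d$.*

*Proof.* We reduce from NOT-ALL-EQUAL 3SAT (Garey & Johnson, 1979). Let $N$ be the number of variables plus the number of clauses. Put $d=(2N)^{\lceil1/\varepsilon\rceil}$ and $m=2d$. To variable $j$, attach the form $f_j(D)=8d(D_{2j-1}-D_{2j})$. To a clause, attach the sum of the three forms $\pm f_j$ of its literals. Each of these $N$ forms $u$ gives a test $2\operatorname{dist}(u(D),\{\pm8\})$ of depth $2$ and size $O(d)$.

A satisfying assignment can be encoded as $f_j(D)=\pm8$ with all weights in $\{\frac1{2d},\frac1d,\frac3{2d}\}$. All tests then vanish.

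Conversely, suppose that all tests are below $2$ at $D$, and round each $f_j(D)$ to $\pm8$. Each rounded clause sum lies in $\{\pm8,\pm24\}$ and is within $4$ of $\{\pm8\}$. It therefore equals $\pm8$, and the rounded assignment satisfies the formula.

The ratio of the bounds in Proposition 2 exceeds $d^{1/p}/(2N)\ge d^{1/p-\varepsilon}$, and we conclude as before. The masses are polynomially bounded integers, so we may replace each atom by unit copies. □

We add two remarks on the scope of these theorems.

**Normalization.** Before comparing costs, Dhouib et al. divide $C$ by $\lambda=\|C\|_F$ or by $\lambda=W_C$. From (2),
$$\mathcal{WS}_{C^D/\lambda,\,r}=r\,\sigma_{\lambda r}(D).$$
Proposition 1 holds at every radius, and Proposition 2 at every radius up to $r_0$. On our instances, $\lambda$ is positive and has an upper bound $\bar\lambda$ polynomial in the number of atoms and the coordinates. Taking $r=r_0/\bar\lambda$ gives the same thresholds under either normalization.

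**Size of the numbers.** Theorem 1 uses exponentially large integers and an exponentially small radius, and some large numbers are unavoidable there. Let $L$ be the diameter of the data. The objective of (3) is $2L^2$-Lipschitz for the $\ell_1$ norm and is at least $rW_{\mathcal C}$. In fixed dimension, a grid search therefore achieves the factor $1+\varepsilon$ with a number of evaluations polynomial in $L^2/(\varepsilon rW_{\mathcal C})$. Theorem 2 shows that no such escape exists in growing dimension, unless P = NP.

### 3.4. The number of optimal plans

In the plane, write $D_t=\operatorname{diag}\big(\frac{1+t}2,\frac{1-t}2\big)$. The function $t\mapsto W_{D_t}$ is concave and piecewise affine.

**Theorem 3.** *For every $K\ge1$, there are weighted measures on $\mathbb R^2$ with at most $10K+1$ atoms each, whose masses and coordinates have $O(K)$ bits, and $2^K$ plans with distinct supports, such that:*

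1. *each plan is the unique optimal plan for $C^{D_t}$ at some $t\in(0,1/4)$, so that $W_{D_t}$ has at least $2^K$ affine pieces;*
2. *each plan is the unique minimax plan of (1) for some $q\in(1,2)$.*

*Proof idea.* We nest $K$ squares, each of which applies a map $u\mapsto|u|-c$ to a difference of dual variables. The optimal plan records the $K$ signs met along the way, and all sign patterns occur. A heavy, distant component makes the worst-case matrix follow $D_t$ closely as $q$ varies. □

Thus each point of the interpolation in Figure 1 of Dhouib et al. is given by a convex program, but listing the supports met along it can take exponential time. Point 1 is optimal up to the constant in the exponent.

**Proposition 3.** *For measures with $n$ atoms in total and any cost matrices $C_0,C_1$, the function $t\mapsto W_{C_0+tC_1}$ has at most $2^{O(n)}$ affine pieces.*

*Proof idea.* We split the support tree of a vertex at a centroid and recurse. This adapts to arbitrary masses the divide-and-conquer bound of Hrubeš & Yehudayoff (2021) for the Birkhoff polytope. □

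The masses in Theorem 3 are far from uniform. Applying our simulation to the graphs of Gajjar & Radhakrishnan gives a superpolynomial bound for equal masses.

**Corollary 1.** *For infinitely many $n$, there are two uniform measures, each on $n$ distinct points of $\mathbb R^2$, such that $W_{D_t}$ has $n^{\Omega(\log n)}$ affine pieces on $(-1/2,1/2)$.*

## 4. Worked Examples

The following computations are exact and are not used in the proofs.

### 4.1. A switch

Let $v=(1,1)$ and $s=(1+2\varepsilon,-1+\varepsilon)$ with $\varepsilon>0$ small. Take unit sources at $v,s$ and unit sinks at $0,v+s$. Far away along $v$, add a source and a sink of mass $2$ that differ by $v$.

Under equal weights, $v$ is shorter than $s$. All mass moves parallel to $v$, so $V_P=4vv^T$ has norm $8$. Under the weights $(1/4,3/4)$, the vector $s$ is shorter, so $V_P=2vv^T+2ss^T$. This tends to $4I$, of norm $4\cdot2^{1/q}$. As $r\to0$ and then $\varepsilon\to0$, the ratio of the two stabilities tends to $2^{1/p}$. Proposition 2 makes it NP-hard to tell whether any weighting flips such a switch.

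### 4.2. Two folds

For $K=2$, the network of Theorem 3 reads $u_1=32t-4$ and computes $u_2=|u_1|-2$. Only two arcs have a nonzero cost. If they carry the flows $J_1$ and $J_2$, the total cost is $u_1J_1-2J_2$.

| $t$ | $(u_1,u_2)$ | optimal $(J_1,J_2)$ | affine piece |
|---|---|---|---|
| $1/32$ | $(-3,1)$ | $(6,-2)$ | $6u_1+4$ |
| $3/32$ | $(-1,-1)$ | $(2,2)$ | $2u_1-4$ |
| $5/32$ | $(1,-1)$ | $(-2,2)$ | $-2u_1-4$ |
| $7/32$ | $(3,1)$ | $(-6,-2)$ | $-6u_1+4$ |

Each further square adds ten sources and eight sinks, and doubles the number of rows.

## 5. Conclusion

The most stable Mahalanobis cost is found by one minimax OT computation. For feature weightings and $p<\infty$, the Euclidean cost already has the best worst-case ratio available in polynomial time, unless P = NP. This is exact in fixed dimension for binary inputs, and holds up to $d^\varepsilon$ in growing dimension for polynomially bounded inputs.

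These are worst-case statements at small radii, and they do not rule out useful selection on typical data. We leave open whether (3) is hard in fixed dimension for uniform masses and binary coordinates.

# Supplementary Material

## A. Certificates and gluing

For a potential $\beta$ on the sinks, define the *reduced costs*
$$\rho_{ij}=(C_{ij}-\beta_j)-\min_{j'}(C_{ij'}-\beta_{j'})\ge0.$$
We say that $\beta$ *certifies* a plan if that plan uses only pairs with $\rho_{ij}=0$. In this case $\langle P,C\rangle-W_C=\langle P,\rho\rangle$ for every $P\in\Pi$. By linear programming duality, every optimal plan has a certificate.

For a unit vector $v$, we have $\|V_P\|_q\ge v^TV_Pv$. Hence every certificate gives
$$\mathcal{WS}_{C,r}\ge\min_{P\in\Pi}\sum_{i,j}P_{ij}\big(\rho_{ij}+r\langle v,x_i-y_j\rangle^2\big). \tag{4}$$

A *block* is a pair of finitely supported measures of equal mass.

**Lemma 1 (Gluing).** *Take blocks supported in $[-B,B]^d$, with $B\ge1$, and translate the $k$-th block by $20kB\mathbf 1$. Let $M$ be PSD, with $\|\mathbf 1\|_M\ge1/2$ and $\|z\|_M\le2\|z\|_\infty$ for all $z$. Choose a certified plan for $C^M$ in each block. After a constant is added to each certificate, they together certify the union of the plans. Reduced costs within blocks are unchanged, and those between blocks are at least $1$.*

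*Proof.* Costs within a block lie in $[0,16B^2]$. Each sink $j$ is used by some source $i$, so $\beta_{j'}-\beta_j\le C_{ij'}-C_{ij}\le16B^2$ within the block. Shift each certificate into $[0,16B^2]$. Within a block, $C_{ij}-\beta_j\le16B^2$. Between blocks, distances are at least $10B-4B$, so $C_{ij}-\beta_j\ge20B^2$. □

Every $D\in\Delta_d$ satisfies the hypothesis, because $\|\mathbf 1\|_D=1$ and $\|z\|_D\le\|z\|_\infty$.

## B. Planar networks as quadratic transport

A *network* has demands $b_v$ at its nodes. Each arc $e$ has a capacity $\kappa_e>0$ and a cost $\tau_e(D)$ that is linear in $D$. We also write $\tau_e\in\mathbb R^d$ for the coefficient vector. Constants count as linear forms, since $\operatorname{Tr}D=1$.

A *flow* $\phi$ satisfies $|\phi_e|\le\kappa_e$ and has net inflow $b_v$ at each node. Its cost is $\sum_e\tau_e(D)\phi_e$. Node *prices* $\psi$ certify $\phi$ if, for every arc $e=(v,v')$,
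$$\psi_{v'}-\psi_v>\tau_e(D)\Rightarrow\phi_e=\kappa_e,\qquad\psi_{v'}-\psi_v<\tau_e(D)\Rightarrow\phi_e=-\kappa_e .$$
An arc with equality is *tight*. By complementary slackness, if $\psi$ certifies some flow, then the optimal flows are exactly those that it certifies.

We may subdivide an arc into a path of the same capacity, with the whole cost on its first arc and zero demand at the new nodes. Flows and their costs are preserved. A certificate extends by giving the new nodes the price of the old head.

A *drawing* places the nodes at distinct points of $\mathbb Z^2\cap[-R,R]^2$, with $R\ge1$, so that each arc $e$ is an axis-parallel segment. Let $\ell_e$ be its length and $\bar e$ its midpoint. For $s\in\{\pm1\}^d$, define $L_sy=y_1\mathbf 1+y_2s$. For $D\in\Delta_d$,
$$\|L_sy\|_D^2=Q_t(y):=y_1^2+y_2^2+2ty_1y_2,\qquad t=\sum_js_jD_j .$$
The drawing has *margin* $\theta$ at $t$ if $Q_t(v-\bar e)\ge\ell_e^2/4+\theta$ whenever the node $v$ is not an endpoint of $e$.

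A *unit drawing*, in which all $\ell_e=1$, has margin $1-|t|$. Indeed, $y=v-\bar e$ has one integer coordinate and one coordinate in $\mathbb Z+\frac12$, and $y_1^2+y_2^2\ge5/4$. Hence
$$Q_t(y)\ge(1-|t|)(y_1^2+y_2^2)+|t|\,(|y_1|-|y_2|)^2\ge\tfrac14+(1-|t|). \tag{5}$$

Given a drawing and $\delta>0$, we build a block as follows.

- Each node $v$ gives a sink $L_sv$ of mass $b_v+\sum_{e\ni v}\kappa_e$.
- For each arc $e=(v,v')$, write $L_s(v'-v)=\ell_es_e$, where $s_e\in\{\pm\mathbf 1,\pm s\}$. The arc gives a source of mass $2\kappa_e$ at
$$x_e=L_s\bar e-\frac{\delta}{2\ell_e}\,s_e\odot\tau_e ,$$
where $\odot$ is the entrywise product.

A flow $\phi$ defines the plan $P^\phi$ that sends $\kappa_e+\phi_e$ from $x_e$ to the head of $e$, and $\kappa_e-\phi_e$ to its tail. This is a bijection between flows and plans supported on incident arc–node pairs. In particular, the sink masses are nonnegative if a flow exists. Sinks of mass zero are discarded.

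**Lemma 2 (Simulation).** *Suppose that the drawing has margin $\theta\in(0,1]$ at $t$. Let $\psi$ certify a flow $\phi$ at $D$, let $T\ge1$ bound all $|\psi_v|$ and $\|\tau_e\|_\infty$, and let $\delta\le\theta/(24RT)$. Then $\beta=\delta\psi$ certifies $P^\phi$ for $C^D$. Non-incident pairs have reduced cost at least $\theta/2$, and*
$$\min_v\big(\|x_e-L_sv\|_D^2-\beta_v\big)\le(\ell_e^2+1)/4 .$$
*The optimal plans are exactly the plans of the optimal flows.*

*Proof.* Let $\xi=x_e-L_s\bar e$, where $e=(v,v')$. Then
$$\|x_e-L_sv'\|_D^2-\|x_e-L_sv\|_D^2=-2\ell_e\,\xi^TDs_e=\delta\,\tau_e(D). \tag{6}$$
For any node $y$, we have $\|L_s(y-\bar e)\|_D\le4R$ and $\|\xi\|_D\le\delta T/2$. So $\|x_e-L_sy\|_D^2-\beta_y$ differs from $Q_t(y-\bar e)$ by at most
$$4R\delta T+(\delta T)^2/4+\delta T\le6R\delta T\le\theta/4 .$$
Since $Q_t(y-\bar e)=\ell_e^2/4$ at the endpoints, this gives both numerical claims.

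By (6), the reduced cost of the head minus that of the tail is $\delta(\tau_e(D)-\psi_{v'}+\psi_v)$. Hence $\beta$ certifies $P^\phi$, and optimal plans use only incident pairs. Again by (6), the cost of such a plan is $\delta$ times the cost of its flow, plus a linear form in $D$ that does not depend on the flow. □

## C. The folding chain

Fix a linear form $u$ and positive numbers $c_1,\dots,c_{K-1}$, and put $\kappa_i=2^{K+1-i}$ for $0\le i\le K$. The chain has a center $o_0=o'_0$ and $K$ rings. Ring $i$ has inputs $a_i,a'_i$ and outputs $o_i,o'_i$.

- An arc of capacity $\kappa_i$ and cost $0$ leads from each input of ring $i$ to each of its outputs.
- The *spokes* $(o_{i-1},a_i)$ and $(o'_{i-1},a'_i)$ have capacity $\kappa_0$. The first has cost $u(D)$ if $i=1$ and $-c_{i-1}$ otherwise. The second has cost $0$.
- For $i\ge1$, the demands of $o_i$ and $o'_i$ are $\kappa_i$ and $-\kappa_i$. All other demands are zero.

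Applying a *load* $J$ means adding $J$ to the demand of $o_K$ and subtracting it from that of $o'_K$. Define
$$u_1=u(D),\qquad u_{i+1}=|u_i|-c_i .$$

**Lemma 3 (Folding).**

1. *There are prices with $|\psi_v|\le|u_1|+\sum_ic_i$ and $\psi(o_K)-\psi(o'_K)=|u_K|$ that certify a flow for every load $J\in[-1,1]$.*
2. *If $J=0$ and all $u_i\ne0$, the optimal flow is unique, and its saturated arcs determine the signs of $u_1,\dots,u_K$.*
3. *If $c$ is steep, then $|u_K|=\operatorname{dist}(u_1,S(c))$.*

*Proof.* Give the center the price $0$ and make all spokes tight. Give $o_i$ the larger, and $o'_i$ the smaller, of the prices of $a_i$ and $a'_i$. By induction, $\psi(a_i)-\psi(a'_i)=u_i$ and $\psi(o_i)-\psi(o'_i)=|u_i|$, and the bound on $|\psi_v|$ holds.

If $u_i\ge0$, put $\chi_i=1$ and $(a_i^+,a_i^-)=(a_i,a'_i)$. Otherwise, put $\chi_i=-1$ and $(a_i^+,a_i^-)=(a'_i,a_i)$. Let $J_{K+1}=J$ and $J_i=\chi_i(J_{i+1}-\kappa_i)$. Assign the following flows.

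| arc | $(o_{i-1},a_i)$ | $(o'_{i-1},a'_i)$ | $(a_i^+,o_i)$ | $(a_i^-,o'_i)$ | $(a_i^-,o_i)$ | $(a_i^+,o'_i)$ |
|---|---|---|---|---|---|---|
| flow | $J_i$ | $-J_i$ | $J_{i+1}$ | $-J_{i+1}$ | $\kappa_i$ | $-\kappa_i$ |

The node $a_i^\pm$ receives and sends $\pm(J_{i+1}-\kappa_i)$, and the outputs and the center meet their demands. Downward induction gives $|J_{i+1}|\le\kappa_i-1$ for $0\le i\le K$. So the first four arcs of the table are unsaturated, and they are tight by construction. The last two have price differences $|u_i|$ and $-|u_i|$, and are saturated in the required directions. This proves point 1.

If all $u_i\ne0$, every optimal flow agrees with ours on the last two arcs of each ring. The remaining arcs form two paths that share only the center, so the demands determine their flows. The saturated arcs identify each $a_i^+$. This proves point 2.

For point 3, let $S'=S(c_2,\dots,c_{K-1})$. The set $S(c)$ is the union of $c_1+S'\subset[0,\infty)$ and its mirror image. Hence $\operatorname{dist}(u_1,S(c))=\operatorname{dist}(|u_1|-c_1,S')$, and we iterate. □

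To draw the chain, choose integers $0<R_1<\dots<R_K$ and put the center at the origin. Ring $i$ follows the boundary of $[-R_i,R_i]^2$. Its inputs are the midpoints of two opposite sides, and its outputs are the other two midpoints. Each ring arc is subdivided at the corner that it passes. The input axis alternates from ring to ring, so that the spokes run outward along the axes. We orient the picture so that $o'_K$ is at the top and $o_K$ is at the bottom.

## D. Proof of Proposition 2

We may assume that $U$ is a positive integer. Put
$$\theta=\frac1{2dm^4},\qquad R=6K+3+\frac1\theta,\qquad T=5U,\qquad\delta=\frac{\theta}{24RT}.$$

**Step 1: a network for a test $g$.** Draw the chains of $(u,c)$ and $(u,c')$ with $R_i=i$, centered at $(0,2K+1)$ and $(0,0)$. Add two terminals $\alpha=(0,R)$ and $\omega=(R,0)$ of demand zero, and three wires of capacity $1$:

- a wire of cost $-1$ from $\alpha$ down to $(0,3K+1)$;
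- a wire of cost $0$ from $(0,K+1)$ to $(0,K)$;
- a wire of cost $0$ from $(0,-K)$ to $\omega$, through $(0,-K-1)$, $(K+1,-K-1)$ and $(K+1,0)$.

Subdivide to obtain a unit drawing. Set $\psi_\alpha=0$, and shift the prices of Lemma 3 in each chain so that all wires are tight. Then
$$|\psi_v|\le T,\qquad\psi_\alpha-\psi_\omega=1-g(D). \tag{7}$$
These prices certify a flow $\phi^0$ with zero loads and empty wires. They also certify a flow $\phi^1$ for the modified demands $b_\alpha=-1$, $b_\omega=1$, in which each wire carries one unit and each chain has load $1$.

Let $Z=2\sum_e\kappa_e$, which depends only on $K$ and $R$. Put $\Lambda=3R^2mdZ$.

**Step 2: a switch.** Let $s$ be a sign vector containing both signs. Take the block of Section B for this network, and add one unit of mass to the sink $L_s\omega$. Add two unit sources and one unit sink,
$$x=L_s(0,\Lambda),\qquad x'=L_s(\Lambda,0),\qquad z=L_s(\Lambda,\Lambda).$$
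We call this block a *switch*. It has two distinguished plans.

- The *off* plan is $P^{\phi^0}$ together with $x\to z$ and $x'\to L_s\omega$. These two moves are parallel to $\mathbf 1$.
- The *on* plan is $P^{\phi^1}$ together with $x\to L_s\alpha$ and $x'\to z$. These two moves are parallel to $s$.

*Claim. Let $\min_jD_j\ge\theta$. If $g(D)=0$, the on plan is optimal. If $g(D)\ge2$, the off plan has a certificate for which every pair leaving $x$ or $x'$, other than the two off moves, has reduced cost at least $\delta/2$.*

Since $s$ contains both signs, $|t|\le1-\theta$. So Lemma 2 applies by (5). Take $\beta=\delta\psi$ on the network and
$$\beta_z=\Lambda^2-(\Lambda-R)^2+\delta(\psi_\alpha+\psi_\omega)/2 .$$
We check three kinds of pairs.

(a) *A network source and $z$.* We have $\|z\|_D^2=2(1+t)\Lambda^2\ge2\theta\Lambda^2$, $\|x_e\|_D\le3R$ and $\beta_z\le2\Lambda R$. Also $\theta\Lambda\ge3R$. Using $\|z-x_e\|_D^2\ge\frac12\|z\|_D^2-\|x_e\|_D^2$, we get
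$$\|z-x_e\|_D^2-\beta_z\ge\theta\Lambda^2-9R^2-2\Lambda R\ge\Lambda R-9R^2\ge2 .$$
By Lemma 2, the minimum over the network sinks is at most $1/2$. So adding $z$ does not change the minimizing sinks of $x_e$.

(b) *The source $x$ and a node $y\ne\alpha$.* Every node lies in $[-3K-1,3K+1]^2$ or on one of the two positive half-axes. As $R\ge6K+3$ and $\theta R\ge1$, it follows that $y_2+ty_1\le R-1$. Moreover,
$$\|x-L_sy\|_D^2=\Lambda^2-2\Lambda(y_2+ty_1)+Q_t(y).$$
Comparison with $y=\alpha$ shows that this pair has reduced cost at least $2\Lambda-R^2-2\delta T\ge1$. Exchanging the two coordinates gives the same bound for $x'$ and $y\ne\omega$.

(c) *The four remaining pairs.* By (7) and the choice of $\beta_z$,
$$\rho(x,\alpha)-\rho(x,z)=\rho(x',z)-\rho(x',\omega)=\delta\,(g(D)-1)/2 .$$
So the on moves are the minimizers when $g(D)=0$. When $g(D)\ge2$, the off moves are the minimizers, with a gap of at least $\delta/2$. This proves the claim.

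**Step 3: guards.** These blocks handle the nearly singular weightings, which the claim does not cover. For each ordered pair $i\ne j$, a *guard* has unit sources at $0$ and $(\Lambda/m)e_i+m\Lambda e_j$, and unit sinks at $(\Lambda/m)e_i$ and $m\Lambda e_j$. Here $e_i,e_j$ are coordinate vectors.

Each source has a short move of cost $\Lambda^2D_i/m^2$ and a long move of cost $m^2\Lambda^2D_j$. The two short moves form a plan, as do the two long moves. The zero potential certifies the cheaper of these plans.

**Step 4: assembly.** Let $h$ be the power of two with $d\le h<2d$. Restrict the rows of the Sylvester–Hadamard matrix of order $h$ to its first $d$ columns. This gives sign vectors $s^0=\mathbf 1,s^1,\dots,s^{h-1}$ with
$$\sum_ks^k(s^k)^T=hI .$$
Each $s^k$ with $k\ge1$ contains both signs, because the retained columns include those indexed by $0,1,2,4,\dots,h/2$.

For each test, take the switches of $s^1,\dots,s^{h-1}$, and one *fixed pair* consisting of a source $0$ and a sink $\Lambda\mathbf 1$, both of mass $2$. Add all the guards, and glue by Lemma 1 with $B=m\Lambda$. Put
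$$F=2h\Lambda^2,\qquad r_0=\frac{\delta}{2hd\Lambda^2}.$$
The fixed pairs ensure that $W_D>0$ for all $D\in\Delta_d$, as used in the remark on normalization.

**Step 5: proof of point 1.** All switches are on. All guards make their short moves, because $D_j\ge1/(2d)$ and $m^4\ge2d$. By Lemma 1, the union $P$ of these plans is optimal. Its displacement matrix has three parts.

- The on moves and the fixed pairs contribute at most $2N\Lambda^2\sum_ks^k(s^k)^T=NF\,I$ in the PSD order.
- The guards contribute $2(d-1)\Lambda^2m^{-2}I\preceq Fm^{-2}I$.
- Each network displacement has sup-norm at most $1$. So the networks contribute a PSD matrix of trace at most $NhdZ\le NF/(2m)$.

Hence $\|V_P\|_q\le(1+1/m)NFd^{1/q}$, and point 2 of Proposition 1 applies.

**Step 6: proof of point 2.** Let $r\le r_0$. Every pair with $\rho\ge\delta/2$ then has $\rho\ge r\,hd\Lambda^2$. In each of the following two cases, we use arbitrary certificates on the blocks that are not mentioned, and glue by Lemma 1.

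Suppose first that $\min_jD_j\ge\theta$. Consider the sources $x,x'$ in the switches of $g_l$, and the source of its fixed pair. Their total mass is $2h$. Take $v=\mathbf 1/\sqrt d$. By the claim and Lemma 1, every pair leaving one of these sources has either $\rho\ge\delta/2$ or a displacement whose squared component along $v$ is at least $d(\Lambda-R)^2$. So (4) gives
$$\sigma_r(D)\ge2hd(\Lambda-R)^2\ge Fd\,(1-2R/\Lambda)\ge(1-1/m)Fd .$$

Suppose now that some $D_j<\theta$, and choose $i$ with $D_i\ge1/d$. In the guard $(i,j)$, a short move costs more than a long move by at least $\Lambda^2/(2dm^2)\ge1$. Take $v=e_j$. Every pair leaving one of the two sources of this guard has either $\rho\ge1$ or a squared component $m^2\Lambda^2\ge hd\Lambda^2$ along $v$. So (4) gives $\sigma_r(D)\ge2hd\Lambda^2=Fd$.

**Step 7: sizes.** Each network has $O(K^2+R)$ arcs, with integer capacities at most $2^{K+1}$. There are $Nh+d(d-1)$ blocks. The number $1/\delta$ is an integer, and all coordinates are multiples of $\delta/2$. Multiplying all points by $2/\delta$ makes them integral. It also multiplies $\sigma_r$ by $4/\delta^2$ for every $r$, and we absorb this factor into $F$. The stated bounds on the numbers and on the running time now follow from the definitions of the parameters. □

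## E. Proofs for Section 3.4

**Proof of Theorem 3.** Take $d=2$ and $s=(1,-1)$, so that the parameter $t$ of Section B is that of $D_t$. Use the chain with
$$c_i=2^{K-i},\qquad u(D)=2^K(7D_1-9D_2),$$
so that $u(D_t)=2^K(8t-1)$. Draw it with $R_i=3^{i-1}$, subdividing only at the corners. It has $10K$ arcs and $8K+1$ nodes.

We check that every node other than the endpoints of an arc $e$ is at Euclidean distance at least $2\ell_e/3$ from $\bar e$. By symmetry there are three cases.

- For a ring arc with midpoint $(R_i,R_i/2)$, we have $\ell_e=R_i$. Nodes inside the ring are at distance at least $2R_i/3$, and all others at distance at least $R_i$.
- For a spoke with midpoint $(2R_i,0)$, we have $\ell_e=2R_i$. The nearest other nodes are $(R_i,\pm R_i)$, at distance $\sqrt2R_i$.
- For a spoke at the center, $\ell_e=1$, and the distance is at least $\sqrt5/2$.

Since $Q_t(y)\ge\frac34(y_1^2+y_2^2)$ for $|t|\le1/4$, the drawing has margin $1/12$ on this range. We apply Lemma 2 with $\theta=1/12$, $R=3^{K-1}$, $T=9\cdot2^K$ and $\delta=\theta/(24RT)$.

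As $t$ ranges over $(0,1/4)$, the value $u_1$ passes through the $2^K$ odd integers of $(-2^K,2^K)$. At these points all $u_i$ are odd and $u_K=\pm1$. The signs determine $u_1$, through $u_K=\chi_K$ and $u_i=\chi_i(u_{i+1}+c_i)$. Lemmas 2 and 3 therefore give $2^K$ unique optimal plans with distinct supports.

Each of these plans remains the unique optimum for $C^M$ whenever $\|M-D_t\|_{\rm op}\le\zeta$, for some $\zeta=2^{-O(K)}\le1/4$. To see this, note that the masses are integers, so the vertices of the transport polytope are integral. The entries of $C^{D_t}$ have a common denominator $2^{O(K)}$. Every other vertex thus costs at least $2^{-O(K)}$ more, while the total mass and the diameter are $2^{O(K)}$.

Now glue to the chain a block with a source of mass $8H$ at $0$, and sinks of masses $5H$ and $3H$ at $e_1$ and $e_2$. The matrices $M$ above satisfy the hypothesis of Lemma 1. So, whatever the value of $H$, the extended plan $P$ is the unique optimum for each of them. This gives point 1, as distinct unique optima give distinct affine pieces.

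For point 2, fix one of the $2^K$ values of $t$, and choose $q\in(1,2)$ with
$$(5/3)^{q-1}=\frac{1+t}{1-t}.$$
The map $V\mapsto V^{q-1}/\operatorname{Tr}V^{q-1}$ sends $\operatorname{diag}(5,3)$ to $D_t$. It is Lipschitz near that matrix, uniformly in $q\in[1,2]$. Also, $V_P/H$ is within $2^{O(K)}/H$ of $\operatorname{diag}(5,3)$. Hence one integer $H=2^{O(K)}$ ensures, for all $2^K$ plans, that $M=V_P^{q-1}/\operatorname{Tr}V_P^{q-1}$ is within $\zeta$ of $D_t$. For any plan $P'\ne P$, Hölder's inequality and its equality case give
$$\|V_{P'}\|_q\|M\|_p\ge\langle V_{P'},M\rangle>\langle V_P,M\rangle=\|V_P\|_q\|M\|_p .$$
So $P$ is the unique minimizer in (1). There are $10K+1$ sources and $8K+3\le10K+1$ sinks. □

**Proof of Proposition 3.** Let $\Phi(n)$ be the largest number of pieces for at most $n$ atoms. Then $\Phi(n)=1$ for $n\le3$.

The support of a vertex of $\Pi$ lies in a spanning tree of the complete bipartite graph on the atoms. By splitting at a centroid $v$, we can write this tree as a union of two subtrees with node sets $A,A'$, where $A\cap A'=\{v\}$ and $|A|,|A'|\le2n/3+1$. There are at most $n2^n$ such pairs of sets.

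Fix a pair, and consider the plans that move mass only inside $A$ or inside $A'$. The mass balance of $A$ determines how the mass of $v$ is shared. So these plans, if any exist, form a product of two smaller transport polytopes. Their optimal value is a minimum of at most $2\Phi(\lfloor2n/3\rfloor+1)$ affine functions of $t$. Minimizing over all pairs gives
$$\Phi(n)\le n2^{n+1}\,\Phi(\lfloor2n/3\rfloor+1)\qquad(n\ge4),$$
and so $\Phi(n)=2^{O(n)}$. □

**Proof of Corollary 1.** Gajjar & Radhakrishnan (2019, Theorem 1) give planar directed acyclic graphs on $k$ vertices, with arc weights affine in one parameter, in which the shortest-path cost between two given vertices has $k^{\Omega(\log k)}$ pieces. Change the parameter affinely so that all breakpoints lie in $t\in(-1/2,1/2)$. The weights are then linear forms in $D_t$.

Replace each vertex by a path of zero-cost arcs, and attach the old arcs to distinct nodes of this path in their cyclic order. The new graph is planar, has $O(k)$ nodes, and has degrees at most $3$. Send one unit between the two given vertices, with flow $f_e\in[0,1]$ on old arcs and $f_e\in[-1,1]$ on new arcs. The optimal cost is the shortest-path cost. Indeed, every path lifts to such a flow, and every such flow contracts to a convex combination of paths.

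Substitute $\phi_e=2f_e-1$ on old arcs and $\phi_e=2f_e$ on new arcs. This gives a network in the sense of Section B, with integer demands, capacities $1$ or $2$, and the same number of pieces.

By Valiant (1981), a planar graph with $O(k)$ nodes and degrees at most $4$ can be drawn without crossings along the lines of a grid of area $O(k^2)$. After subdivision, we obtain a unit drawing with $O(k^2)$ arcs. By (5), it has margin $1/2$ for $|t|\le1/2$. Shortest-path distances in the residual network of an optimal flow give certifying prices that are bounded uniformly on this interval. So Lemma 2 applies with a single $\delta$, and $W_{D_t}$ has $k^{\Omega(\log k)}$ pieces.

The masses are integers of total $n=O(k^2)$. Split them into unit atoms, and move these slightly so that they are distinct. This changes the concave function $W_{D_t}$ by a uniformly small amount. Its slopes at one interior point of each original piece therefore remain distinct, and the number of pieces does not decrease. □
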